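# A Short Convergence Proof for Personalized Relaxed Initialization in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) trains one model by averaging local updates from sampled clients. In *FedInit*, each client starts from the global model, pushed away from its own previous local model by a coefficient $\beta$. The main convergence theorem of Shen, Sun and Tao (2026, Theorem 1) gives a non-convex bound with linear speedup and a negative divergence term for small $\beta$. We prove this theorem from two short lemmas and one change of variable, under the same assumptions and on the whole stated range of learning rates. The argument also handles the stale models of inactive clients, which the original proof omits in two places. With $N$ of $C$ clients active, it works for $\beta\le N/(100C)$. This order is optimal, since *FedInit* can diverge on a quadratic whenever $\beta>N/(C-N)$.

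## 1 Introduction

In FL, as introduced by McMahan et al. (2017), clients take several stochastic gradient steps between communications. On heterogeneous data their models drift apart (Karimireddy et al., 2020). Sun et al. (2023) proposed to offset this drift by a relaxed initialization (RI), and called the method *FedInit*. Shen et al. (2026) refined its analysis. Their main convergence result, Theorem 1, gives the rate $\mathcal O(1/\sqrt{NKT})$ for $T$ rounds of $K$ local steps. Its proof bounds the local updates, the global update and the divergence separately in every round. It also carries a squared sum of local gradients through these bounds in order to cancel it at the end.

**Motivation.** The theorem concerns an average over rounds, so bounds for individual rounds are more than it needs. We use a single Hilbert norm that averages over rounds, clients and randomness. In this norm the local drift is controlled by the triangle inequality, and the divergence by completing a square. A shift of the global model then turns *FedInit* into a slightly biased stochastic gradient method.

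The contributions are as follows.

- We give a self-contained proof of Theorem 1 of Shen et al. (2026). It unrolls no recursion, needs no lemma on the global update, and carries no squared sum of local gradients.
- We make the two unspecified quantities of that theorem explicit: the constant $\lambda$ and the range of "small" $\beta$.
- We show that this range must shrink with the participation ratio, and that ours has the best possible order.

## 2 Related Work

**Relaxed Initialization in FL.** The closest analyses are those of Sun et al. (2023) and Shen et al. (2026), from whom we take the algorithm and the divergence term. In the main text of a recent overview, Sun and Tao (2026) point out that the initial displacement enters the uploaded update and leaves a history term to be controlled. They restate the 2023 bound subject to an additional history estimate and a positive descent coefficient. We assume neither. Li et al. (2024) analyze a decentralized variant in which every client is active.

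**Proof Techniques.** Giving inactive clients virtual trajectories is standard (Yang et al., 2021; Wang et al., 2026). That staleness acts as momentum was observed by Mitliagkas et al. (2016), and in FL by H. Yang et al. (2022). Removing momentum by shifting the iterate is also known (T. Yang et al., 2016; Liu et al., 2020). Closing a loop of norm bounds on whole trajectories is the small-gain method, used in distributed optimization by Nedić et al. (2017). The steps specific to this paper are Lemma 2 and the damped shift in Appendix A.3.

## 3 Methodology

### 3.1 Preliminaries

The objective is $f=\frac1C\sum_{i=1}^C f_i$, with a minimizer $w^\star$. We write $|\cdot|$ for the Euclidean norm and set
$$D=f(w^0)-f(w^\star),\qquad p=N/C,\qquad q=1-p.$$
Let $\mathcal N_t$ be the set of active clients in round $t$. For vectors $a_i^t$ indexed by clients, the full mean and the active mean are
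$$\bar a^t=\frac1C\sum_{i=1}^C a_i^t,\qquad \hat a^t=\frac1N\sum_{i\in\mathcal N_t}a_i^t .$$

### 3.2 Personalized Relaxed Initialization

Client $i$ stores its latest local model $h_i^t$, starting from $h_i^0=w^0$. Shen et al. (2026) denote it by $w_{i,K}^{t-1}$. Round $t$ of *FedInit* has three steps.

1. The server draws a uniform $N$-subset $\mathcal N_t$, independently of the past and of the data samples.
2. Each $i\in\mathcal N_t$ sets $x_{i,0}^t=w^t+\beta(w^t-h_i^t)$, runs $x_{i,k+1}^t=x_{i,k}^t-\eta g_{i,k}^t$ for $0\le k<K$, and stores $h_i^{t+1}=x_{i,K}^t$. The other clients keep $h_i^{t+1}=h_i^t$.
3. The server sets $w^{t+1}=\frac1N\sum_{i\in\mathcal N_t}x_{i,K}^t$.

Define the offsets, the local updates and the divergence term by
$$d_i^t=w^t-h_i^t,\qquad u_i^t=x_{i,K}^t-w^t,\qquad \Delta^t=\frac1C\sum_i\mathbb E|d_i^t|^2 .$$
Then $w^{t+1}=w^t+\hat u^t$, and
$$d_i^{t+1}=\begin{cases}\hat u^t-u_i^t,& i\in\mathcal N_t,\\ d_i^t+\hat u^t,& i\notin\mathcal N_t.\end{cases}\tag{1}$$
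The entries in the first case sum to zero, so
$$\bar d^{\,t+1}=\bar d^{\,t}-p\,\hat d^{\,t}+q\,\hat u^t.\tag{2}$$

## 4 Theoretical Analysis

This section lists the assumptions and states the results. The proofs are in the appendices.

### 4.1 Assumptions

We use Assumptions 1, 3 and 5 of Shen et al. (2026).

**Assumption 1 ($L$-smooth).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Stochastic).** Each $g_{i,k}^t$ uses a fresh independent sample. Given the past, it has mean $\nabla f_i(x_{i,k}^t)$ and variance at most $\sigma_l^2$.

**Assumption 3 (Heterogeneity).** For all $w$, $\frac1C\sum_i|\nabla f_i(w)-\nabla f(w)|^2\le\sigma_g^2$.

### 4.2 Optimization Analysis

Let $1<N<C$, $K>1$ and $\eta\le1/(NKL)$, and let $\beta$ be a small positive constant. Theorem 1 of Shen et al. (2026) states that, for a constant $\lambda\in(0,\frac12)$,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla f(w^t)|^2\le\frac{D}{\lambda\eta KT}+\frac{\eta\kappa L(\sigma_l^2+6K\sigma_g^2)}{\lambda N}-\frac{13\beta^2\kappa_\beta L^r}{\lambda\eta NKT}\Delta^T.\tag{3}$$
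Here $\kappa_\beta=1/(1-141\beta^2)$ and $\kappa=8+78\beta^2\kappa_\beta^2$. The exponent is $r=2$ in their statement and $r=1$ in their derivation. We obtain both versions from the following bound.

**Theorem 1.** *Under Assumptions 1–3, let $1<N<C$, $K\ge1$, $0<\eta\le1/(NKL)$ and $0\le\beta\le p/100$. Then, with $\lambda=\frac14$ and for every $T\ge1$,*
$$\frac\lambda T\sum_{t=0}^{T-1}\mathbb E|\nabla f(w^t)|^2+\frac{L\,\Delta^T}{150\,C\eta KT}\le\frac{D}{\eta KT}+\frac{8\eta L(\sigma_l^2+K\sigma_g^2)}{N}.\tag{4}$$
*In particular, (3) holds with $r=1$. It holds with $r=2$ if also $\beta^2L\le p/2000$.*

**Remark 1.** The exponent $r=2$ appears to be a misprint. Replacing $(f_i,\eta)$ by $(\Lambda f_i,\eta/\Lambda)$ leaves the iterates unchanged. It multiplies the last term of (3) by $\Lambda^{r+1}$ and the other terms by $\Lambda^2$. Hence, for $r=2$, the admissible $\beta$ must depend on $L$.

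**Remark 2.** The original derivation takes $\lambda$ from the expression $\frac12-(38+728\beta^2\kappa_\beta)\eta KL/N-9(\eta KL)^2$. Since $\eta KL\le 1/N$, this is at most $\frac12-47(\eta KL)^2$, so it is positive only if $\eta KL<\frac19$. In that range (4) holds for every $\lambda\le\frac12$ (Appendix A.4). Thus the original value of $\lambda$ is covered as well.

**Remark 3.** The coefficient of $\Delta^T$ in (4) does not depend on $\beta$, and $\beta=0$ is allowed. The negative term in (3) therefore does not by itself show an advantage over *FedAvg*.

**Theorem 2.** *Let $1<N<C$, $K\ge1$ and $\beta>N/(C-N)$. Take $f_i(w)=w^2/2$ on $\mathbb R$ for every $i$, exact gradients, and $w^0=1$. For every sufficiently small $\eta>0$, the left side of (3) tends to infinity with $T$.*

**Remark 4.** No absolute constant can therefore serve as "small $\beta$" in (3). If $p\le\frac12$, Theorem 2 forces $\beta\le2p$. If $p>\frac12$, the requirement $141\beta^2<1$ forces the same. So the range $\beta\le p/100$ is optimal up to an absolute factor.

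The original proof misses this restriction for two reasons. Its divergence lemma applies the first case of (1) to all clients. Its smoothness expansion also drops the term $\beta\,\mathbb E[\nabla f(w^t)\cdot\bar d^{\,t}]$, which need not vanish when $N<C$.

## 5 Conclusion

One averaged norm and one shifted iterate suffice to prove the main convergence bound of *FedInit*, with stale models included and with $\beta$ of the optimal order $N/C$. The numerical constants are not optimized. We make no claim about the PŁ, interpolation or generalization theorems of Shen et al. (2026).

## Appendix A. Proof of Optimization

### A.1 Some Notations

Replacing $(f_i,\eta)$ by $(f_i/L,\eta L)$ preserves the iterates and divides (4) by $L^2$. We may therefore prove (4) with $L=1$.

For families of random vectors indexed by $t<T$ and $i$, put
$$\langle a,b\rangle=\frac1{TC}\sum_{t=0}^{T-1}\sum_{i=1}^C\mathbb E[a_i^t\cdot b_i^t],\qquad\|a\|^2=\langle a,a\rangle .$$
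A quantity with no client index is regarded as constant in $i$. We usually omit $t$ and $i$. All norms below are finite, because the gradients grow at most linearly and the noise has bounded variance. Set
$$G=\|\nabla f(w)\|,\qquad\gamma=\eta K,\qquad s^2=\eta^2K(\sigma_l^2+K\sigma_g^2),\qquad\nu^2=\frac{s^2}{N\gamma}.$$
Then $\gamma\le1/N\le\frac12$ and $s\le\nu$, and (4) reads
$$\frac{G^2}4+\frac{\Delta^T}{150\,C\gamma T}\le\frac D{\gamma T}+8\nu^2.\tag{5}$$

For the analysis, let every client run the local steps in every round, and let the inactive clients discard the result. The trajectories of round $t$ are then independent of $\mathcal N_t$. Any family $a$ with this independence satisfies $\|\hat a\|\le\|a\|$, by Jensen's inequality.

Split the error in a local gradient into drift and noise:
$$e_j=\nabla f_i(x_j)-\nabla f_i(w),\qquad \zeta_k=\eta\sum_{j<k}\big(g_j-\nabla f_i(x_j)\big)+k\eta\big(\nabla f_i(w)-\nabla f(w)\big).$$
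The local steps give
$$x_k-w=\beta d-k\eta\nabla f(w)-\eta\sum_{j<k}e_j-\zeta_k.\tag{6}$$
With $e=\frac1K\sum_{j<K}e_j$ and $\zeta=\zeta_K$, the case $k=K$ is
$$u=v-\zeta,\qquad v:=\beta d-\gamma(\nabla f(w)+e).\tag{7}$$

Let $\mathbb E_t$ denote expectation given everything before round $t$. Under $\mathbb E_t$, the terms $g_j-\nabla f_i(x_j)$ are centered, mutually orthogonal over $(i,j)$, and independent of $\mathcal N_t$. The vectors $\nabla f_i(w)-\nabla f(w)$ are fixed and sum to zero. Their active mean is therefore centered, with variance at most $\frac{C-N}{C-1}\cdot\frac{\sigma_g^2}N$. Hence
$$\|\zeta_k\|^2\le\frac kKs^2,\qquad\mathbb E_t\hat\zeta^{\,t}=0,\qquad\|\hat\zeta\|^2\le\frac{s^2}N=\gamma\nu^2.\tag{8}$$

### A.2 Some Important Lemmas

**Lemma 1 (Bounded local drift).** $\ \|e\|\le\frac43\beta\|d\|+\frac23\gamma G+s$.

*Proof.* Let $M=\max_{1\le n\le K}\frac1n\sum_{k<n}\|e_k\|$, so that $\|e\|\le M$. By smoothness, (6) and (8),
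$$\|e_k\|\le\|x_k-w\|\le\beta\|d\|+\frac kK\gamma(G+M)+\sqrt{k/K}\,s .$$
Over $0\le k<n$, the mean of $k/K$ is at most $\frac12$, so the mean of $\sqrt{k/K}$ is at most $\frac34$. Thus $M\le\beta\|d\|+\frac12\gamma G+\frac14M+\frac34s$. Solving for $M$ gives the claim. ∎

**Lemma 2 (Bounded divergence term).**
$$\beta\|d\|\le\frac{(p+\gamma)(G+\nu)}{21},\qquad\frac{\Delta^T}{C\gamma T}\le3G^2+36\nu^2.$$

*Proof.* Let $d^\circ$ equal $d$ on inactive clients and $0$ on active ones. Square (1) and average over clients and rounds. Since $\Delta^0=0$ and $\sum_{i\in\mathcal N_t}|u_i-\hat u|^2\le\sum_{i\in\mathcal N_t}|u_i|^2$, we obtain
$$\|d\|^2+\frac{\Delta^T}T\le q\|d\|^2+2\langle d^\circ,\hat u\rangle+\|\hat u\|^2+p\|u\|^2.\tag{9}$$

Put $Z=\|v\|+(p+\sqrt{p/N})\,s$. By (7) and (8), both $\sqrt p\,\|\hat u\|$ and $p\|u\|$ are at most $Z$. Also $\langle d,\hat\zeta\rangle=0$ by (8), so
$$\langle d^\circ,\hat u\rangle=\langle d^\circ,\hat v\rangle+p\langle\hat d,\hat\zeta\rangle\le\|d\|\,Z.$$
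Multiplying (9) by $p$ and completing the square gives
$$(p\|d\|-Z)^2+\frac{p\Delta^T}T\le3Z^2.\tag{10}$$
In particular $p\|d\|\le3Z$, so $\beta\|d\|\le\frac3{100}Z$.

By (7) and Lemma 1, $\|v\|\le\frac53\beta\|d\|+\frac43\gamma G+\gamma s$. The first term is at most $Z/20$, and therefore
$$\tfrac{19}{20}Z\le\tfrac43\gamma G+\big(\gamma+p+\sqrt{p/N}\big)s.\tag{11}$$
Since $s\le\nu$ and $\sqrt{p/N}\,s=\sqrt{p\gamma}\,\nu\le\frac12(p+\gamma)\nu$, the right side is at most $\frac32(p+\gamma)(G+\nu)$. The first claim follows because $\frac3{100}\cdot\frac{20}{19}\cdot\frac32<\frac1{21}$.

The right side of (11) is also at most $\sqrt{N\gamma}\,(\frac23G+\frac94\nu)$. Hence $Z^2\le N\gamma(G^2+12\nu^2)$, and (10) gives the second claim. ∎

### A.3 Expanding the Smoothness Iteration

*Proof of Theorem 1.* Shift the global model by a multiple of the mean offset:
$$z^t=w^t+c\,\bar d^{\,t},\qquad c=\frac\beta{p+\gamma-q\beta},\qquad\alpha=1+qc.$$
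The $\gamma$ in the denominator damps the usual momentum shift, so that it cancels the factor $p+\gamma$ in Lemma 2. Indeed, the denominator is at least $\frac{99}{100}(p+\gamma)$, so
$$1\le\alpha\le\tfrac{100}{99},\qquad\|z-w\|\le c\|d\|\le\tfrac1{20}(G+\nu).\tag{12}$$

By (2), $z^{t+1}-z^t=\alpha\hat u^t-cp\,\hat d^{\,t}$. The choice of $c$ gives $\alpha\beta-cp=c\gamma$. Substituting (7) yields the exact identity
$$z^{t+1}=z^t-\alpha(\gamma y^t+\hat\zeta^{\,t}),\qquad y=\nabla f(w)+b,\qquad b=\hat e-\frac c\alpha\hat d.\tag{13}$$
This is a stochastic gradient step with error $b$. By Lemmas 1 and 2, (12) and $p+\gamma\le\frac32$,
$$\|b\|\le\tfrac23\gamma G+\nu+\tfrac3{20}(G+\nu)\le\tfrac12G+\tfrac65\nu.\tag{14}$$

Apply the smoothness inequality to (13), sum over $t$, take expectations and divide by $\alpha\gamma T$. We have $z^0=w^0$ and $f(z^T)\ge f(w^\star)$, and $\langle\nabla f(z),\hat\zeta\rangle=0$ by (8). Hence
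$$\begin{aligned}-\frac D{\gamma T}&\le-\langle\nabla f(z),y\rangle+\frac\alpha2\big(\sqrt\gamma\,\|y\|+\nu\big)^2\\&\le-\langle\nabla f(w),y\rangle+\gamma\|y\|^2+\tfrac1{20}(G+\nu)\|y\|+\tfrac32\nu^2.\end{aligned}\tag{15}$$
The second line uses (12) and $(P+Q)^2\le\frac56(2P^2+3Q^2)$.

Since $\gamma\le\frac12$, the first two terms of that line sum to at most $\frac12(\|b\|^2-G^2)$. Inserting $\|y\|\le G+\|b\|$ and (14) gives
$$-\frac D{\gamma T}\le-0.3\,G^2+0.735\,G\nu+2.28\,\nu^2\le-0.27\,G^2+7\nu^2,$$
where we used $0.735\,G\nu\le0.03\,G^2+4.6\,\nu^2$. By Lemma 2, $\Delta^T/(150\,C\gamma T)\le0.02\,G^2+0.24\,\nu^2$. Adding the last two bounds proves (5), and hence (4).

Finally, return to general $L$. Since $\kappa\ge8$, (4) implies (3) whenever $1950\,\beta^2\kappa_\beta L^{r-1}\le p$. As $\kappa_\beta<1.02$, it suffices that $\beta^2L^{r-1}\le p/2000$. For $r=1$ this follows from $\beta\le p/100$. ∎

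### A.4 The Constant in Remark 2

If $\gamma\le\frac19$, the first inequality in (14) gives $\|b\|\le\frac14G+\frac65\nu$. The first two terms in the last line of (15) now sum to at most $-\frac89G^2+\frac79G\|b\|+\frac19\|b\|^2$. The same substitution gives
$$-\frac D{\gamma T}\le-0.625\,G^2+1.1225\,G\nu+1.72\,\nu^2\le-0.52\,G^2+7\nu^2.$$
Adding the bound on $\Delta^T$ proves (4) with $\lambda=\frac12$.

## Appendix B. Proof of Divergence

*Proof of Theorem 2.* Put $\rho=(1-\eta)^K\in(0,1)$, $W_t=\mathbb Ew^t$ and $m_t=\mathbb E\bar d^{\,t}$. The local steps and (2) give
$$W_{t+1}=\rho(W_t+\beta m_t),\qquad m_{t+1}=q(m_t+W_{t+1}-W_t).$$
This linear map of $(W_t,m_t)$ has determinant $\delta=\rho q(1+\beta)$. The hypothesis on $\beta$ says that $q(1+\beta)>1$, so $\delta>1$ for all sufficiently small $\eta$.

By the Cayley–Hamilton theorem, $W_{t+2}=\tau W_{t+1}-\delta W_t$, where $\tau$ is the trace. Each round therefore multiplies $W_{t+1}^2-W_tW_{t+2}$ by $\delta$. From $W_0=1$, $W_1=\rho$ and $W_2=\rho^2-\rho\beta q(1-\rho)$, we get
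$$W_{t+1}^2-W_tW_{t+2}=\delta^t\rho\beta q(1-\rho).$$
The left side is at most $W_t^2+W_{t+1}^2+W_{t+2}^2$, and $W_t^2\le\mathbb E|\nabla f(w^t)|^2$. Hence $\sum_{t<T}\mathbb E|\nabla f(w^t)|^2$ grows exponentially in $T$. ∎
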